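# Minimax-optimal kernel mean embeddings of low-rank Markov chains from time series data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the kernel mean embedding of a rank-$r$ Markov transition law can be estimated from one trajectory of length $n$. For $N$ bounded features, Sun, Duan, Gong and Wang (2019) proved a squared error of order $r\,t_{mix}\bar\lambda\log(t_{mix}N/\delta)/n$ plus a second-order term, where $\bar\lambda$ is a matrix variance and $1-\delta$ is the confidence level. We obtain
$$\frac{r\bar\lambda+t_{mix}\,\bar v\,(r+\log(1/\delta))}{n},$$
where $\bar v\le\bar\lambda$ is a weak variance that can be smaller by a factor of order $N/r$. The bound holds for every $n$, does not involve $N$, and allows unbounded features. A lower bound shows that each term is necessary. The main tool is a dimension-free estimate of the number of outlier eigenvalues in a sum of random rank-one matrices. We also give guarantees for two spectral estimators, for state embedding and for metastable clustering.

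## 1 Introduction

Many high-dimensional time series are driven by a few latent modes. A standard model is a Markov chain $\{X_t\}$ on $\Omega\subset\mathbb R^d$ whose transition density $p(y|x)$ has small rank $r$. Sun, Duan, Gong and Wang [SDGW19] proposed to learn such a chain through its kernel mean embedding (KME) $\mu_p$. Their method, KME reshaping, truncates the singular value decomposition of an $N\times N$ empirical feature matrix. Their main theorem states that, with probability $1-\delta$,
$$\|\mu_p-\hat\mu_p\|\le C\sqrt r\left(\sqrt{\frac{t_{mix}\bar\lambda\log(2t_{mix}N/\delta)}{n}}+\frac{t_{mix}K_{\max}\log(2t_{mix}N/\delta)}{n}\right),\tag{1}$$
where $K_{\max}$ bounds the kernels.

In (1) the whole variance is multiplied by the mixing time. This is costly for metastable chains, which mix slowly by nature. The bound also grows with the number of features and needs bounded kernels. We show that none of these costs is intrinsic. Our results are the following.

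1. *A dimension-free error bound.* Theorem 1 removes $N$, $K_{\max}$ and the second term from (1). The mixing time multiplies only the weak variance $\bar v$, and $\log(1/\delta)$ is added to $r$ instead of multiplying it.
2. *A matching lower bound.* Theorem 2 shows that this is the minimax rate, up to a universal constant, jointly in $n,r,t_{mix},\bar\lambda,\bar v$ and $\delta$.
3. *Spectral estimators.* Theorem 3 gives mean-square bounds with the same leading terms for a closed-form version of our estimator and for the unmodified algorithm of [SDGW19].
4. *Embedding and clustering.* Theorems 4 and 5 carry the new rate over to transition densities, diffusion distances and metastable sets, with no condition number.

**Related Work.** Low-rank chains on finite state spaces are estimated in [ZW20, ZLWZ22, SJP23]. Their upper bounds contain logarithmic factors and either scale with the mixing time or assume fast mixing. The lower bound of [ZW20] uses chains with constant mixing time. Logarithms in the dimension have been removed for block Markov chains [SS23] and for independent samples from discrete low-rank distributions [JO20]. Both works discard rows or columns of a count matrix, an operation that is not available for general features. In kernel spaces, [KNM+22, MMKP25] treat trajectories by blocking under $\beta$-mixing.

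Among general tools, the Markov matrix Bernstein inequality of [NSW24] keeps both $\log N$ and the relaxation time in its leading term. The heavy-tailed matrix estimator of [Min18] also has a logarithmic dimension factor. The sharpest tool we know is the universality theorem of Van Werde and Sanders [VS23, Corollary 2.5], which builds on [BBvH23, BvH24]. Its leading term is the true long-run variance, without a logarithm. However, it needs bounded summands and a $\psi$-mixing time $\Psi\gtrsim t_{mix}$. In our setting its remainder falls below $\sqrt{\bar\lambda/n}$ only when $n\gtrsim K_{\max}^2\Psi^4\log^4N/\bar\lambda$.

Our proofs use several existing ideas.

- Counting outliers by Jensen's formula and the second moment of a non-backtracking determinant is due to Mohanty and Rajaraman [MR25]; see also [BCG22, BBK20]. They treat independent entries and random regular graphs.
- The quadratic correction in our estimator is a form of the Bethe Hessian [SKZ15].
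- Fitting a parameter to trimmed means in all directions follows Lugosi and Mendelson [LM21].
- Lemma 5 is a version of the soft local times of Popov and Teixeira [PT15].
- Proving a tail bound by conditioning on the bad event and coupling goes back to Marton [Mar96].

The new ingredients are an outlier bound for arbitrary rank-one summands (Lemma 3), the use of the rank assumption on the *squared* kernels (Lemma 1), and a reduction from a trajectory to Poisson data that discards only $O(t_{mix}(r+\log(1/\delta)))$ transitions.

**Notations.** $C$ and $c$ denote positive universal constants. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A symmetric matrix has positive and negative parts $Y=Y_+-Y_-$. We write $\mathcal D(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, and $Y_{12}$ for the upper right block of $Y$. The invariant density is $\pi$, and $t_{mix}$ is the least $k\ge1$ with $\sup_x\mathrm{TV}(p^k(\cdot|x),\pi)\le1/4$. The stationary law of $(X_1,X_2)$ is $\nu$. For any measure $\mu$ we write $\mu(f)=\int f\,d\mu$.

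## 2 Trimmed KME Reshaping for Estimating $p$

We observe a stationary trajectory $X_1,\dots,X_n$ with $n\ge2$. For any other initial law, discarding the first $t_{mix}\lceil\log_2(1/\delta)\rceil$ states adds at most $\delta$ to the failure probabilities below. The structural assumption is that of [SDGW19].

**Assumption 1.** $p(y|x)=\sum_{k=1}^r u_k(x)v_k(y)$ for some real functions $u_k,v_k$.

Let $\Phi,\tilde\Phi:\Omega\to\mathbb R^N$ be feature maps of two kernels $K,\tilde K$, with reproducing kernel Hilbert spaces $\mathcal H,\tilde{\mathcal H}$. Put
$$M(x,y)=\Phi(x)\tilde\Phi(y)^T,\qquad P=\nu(M).$$
The KME of $\nu$ is $\mu_p(x,y)=\Phi(x)^TP\tilde\Phi(y)$. Any matrix $\tilde P$ gives an estimate $\hat\mu_p=\Phi^T\tilde P\tilde\Phi$ with $\|\mu_p-\hat\mu_p\|_{\mathcal H\times\tilde{\mathcal H}}\le\|P-\tilde P\|_F$. Equality holds for linearly independent features. Define
$$\bar\lambda=\max\{\|\nu(MM^T)\|,\|\nu(M^TM)\|\},\qquad \bar v=\sup_{\|W\|_F\le1}\nu(\langle W,M\rangle^2).$$
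Here $\bar\lambda$ is the parameter in (1), and we assume it is finite. We allow $K_{\max}=\sup_x\max\{K(x,x),\tilde K(x,x)\}$ to be infinite. By Cauchy–Schwarz,
$$\|P\|_F^2\le\bar v\le\bar\lambda .$$

Let $m=\lfloor n/2\rfloor$ and $Z_j=(X_{2j-1},X_{2j})$ for $j\le m$. Given $\lambda\ge\bar\lambda$, set
$$A(z)=\frac{\mathcal D(M(z))}{\sqrt{m\lambda}}\,\mathbf 1\{\|M(z)\|\le\sqrt{m\lambda}\},\qquad B(z)=A(z)-A(z)^2.\tag{2}$$
The term $-A^2$ penalizes directions that the sample has hit unusually often.

For a finite real sequence, let $\mathrm{Trim}_q$ be its sum after deleting the $q$ largest positive entries and the $q$ most negative entries. If there are fewer than $q$ entries of one sign, all of them are deleted. This function is odd, continuous and positively homogeneous. Call a symmetric $W$ *feasible* at $R\succeq0$ if $\|W\|_F\le1$ and $R+\epsilon W\succeq0$ for some $\epsilon>0$. The universal constant $c_0$ below is specified in Appendix A.

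> **Algorithm 1: Trimmed KME reshaping.**
>
> **Input:** $X_1,\dots,X_n$, a number $\lambda$, an integer $q\ge0$.
>
> 1. Find a $2N\times2N$ matrix $\hat R\succeq0$ minimizing
> $$\mathcal L(R)=\sup_{W\text{ feasible at }R}\Big\{\mathrm{Trim}_q\big(\langle W,B(Z_j)\rangle\big)_{j\le m}-\langle W,R+c_0I\rangle\Big\}.$$
> 2. Set $\tilde P=2\sqrt{\lambda/m}\,\hat R_{12}$.
>
> **Output:** $\hat\mu_p(x,y)=\Phi(x)^T\tilde P\tilde\Phi(y)$.

**Theorem 1 (Trimmed KME reshaping).** *There are universal constants $C_0,C$ with the following property. Let Assumption 1 hold, and let $\delta\in(0,1)$, $\lambda\ge\bar\lambda$ and $q\ge C_0t_{mix}(r+\log(1/\delta))$. With probability at least $1-\delta$,*
$$\|\mu_p-\hat\mu_p\|_{\mathcal H\times\tilde{\mathcal H}}\le\|P-\tilde P\|_F\le C\sqrt{\frac{r\lambda+q\bar v}{n}}.$$
*In particular, the smallest admissible $\lambda$ and $q$ give*
$$\|P-\tilde P\|_F\le C\sqrt{\frac{r\bar\lambda+t_{mix}\,\bar v\,(r+\log(1/\delta))}{n}}.\tag{3}$$

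**Theorem 2 (Lower bound).** *Let $r\ge2$, $t\ge4$ and $n\ge2$ be integers, and let $0<v\le\lambda$ and $0<\delta\le1/16$. There are a finite state space and feature maps with the following property. For every estimator $\tilde P$, some stationary chain with rank at most $r$, $t_{mix}\le t$, $\bar\lambda\le\lambda$ and $\bar v\le v$ satisfies*
$$\mathbb P\left(\|P-\tilde P\|_F^2\ge c\min\Big\{v,\ \frac{r\lambda+t\,v\,(r+\log(1/\delta))}{n}\Big\}\right)>\delta .$$

The zero estimator has squared error at most $\bar v$. So Theorems 1 and 2 determine the minimax rate at every sample size, in the worst case over feature maps.

For $q\ge1$ we do not know how to run Algorithm 1 in polynomial time. For $q=0$ it takes one eigendecomposition, because Lemma 2 gives
$$\hat R=\Big(\sum_jB(Z_j)-c_0I\Big)_+ .$$

**Theorem 3 (Spectral estimators).** *Let Assumption 1 hold and let $n\ge3$.*

*(a) Algorithm 1 with $q=0$ and $\lambda\ge\bar\lambda$ satisfies*
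$$\mathbb E\|P-\tilde P\|_F^2\le\frac{Cr}{n}\Big(\lambda+t_{mix}\bar v+t_{mix}\min\{\lambda,K_{\max}^2/n\}\Big).$$

*(b) The estimator of [SDGW19], namely the best rank-$r$ approximation $\hat P_r$ of $\hat P=\frac1{n-1}\sum_{i<n}M(X_i,X_{i+1})$, satisfies*
$$\mathbb E\|P-\hat P_r\|_F^2\le\frac{Cr}{n}\Big(\bar\lambda+t_{mix}\bar v+\frac{K_{\max}^2(t_{mix}+\log N)}{n}\Big).$$

These results improve on (1) in three ways.

1. **Slow mixing can be free.** Split $N$ states into $r\ge2$ equal blocks and use indicator features. At each step, let the chain jump to a uniform state with probability $1/t$, and otherwise to a uniform state of its current block. Then $t_{mix}\asymp t$, $\bar\lambda=1/N$ and $\bar v\le r/N^2$. For fixed $\delta$, the square of (1) is at least of order $\frac r{Nn}\,t\log N$. The square of (3) is $O\big(\frac r{Nn}(1+\frac{rt}N)\big)$, so mixing times up to $N/r$ cost nothing.
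2. **Only second moments matter.** Up to a constant, (3) is never larger than (1). It needs no bound on $N$ or $K_{\max}$ and no minimum sample size.
3. **Most of the gain is computable.** The estimator in Theorem 3(a) uses neither $r$ nor $t_{mix}$. Its risk is $O(r\,t_{mix}\lambda/n)$ even for unbounded kernels, and $O(r(\lambda+t_{mix}\bar v)/n)$ once $n\ge t_{mix}K_{\max}^2/\lambda$. The estimator in Theorem 3(b) uses only $r$.

## 3 Embedding States Without a Condition Number

As in [SDGW19], we now suppose that the features can express $p$.

**Assumption 2.** $p(\cdot|\cdot)\in\mathcal H\times\tilde{\mathcal H}$.

Following that paper, take the coordinates of $\Phi$ orthogonal in $L^2(\pi)$ and those of $\tilde\Phi$ orthogonal in $L^2$, with smallest squared norms $\rho_N$ and $\tilde\rho_N$. Let $\Upsilon,\tilde\Upsilon$ be the normalized features, and let $P_\circ,\bar\lambda_\circ,\bar v_\circ$ be the quantities of Section 2 computed from them. Then
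$$p(y|x)=\Upsilon(x)^TP_\circ\tilde\Upsilon(y),\qquad \bar\lambda_\circ\le\frac{\bar\lambda}{\rho_N\tilde\rho_N},\qquad\bar v_\circ\le\frac{\bar v}{\rho_N\tilde\rho_N}.$$

Run Algorithm 1 on $\Upsilon,\tilde\Upsilon$ with $\lambda\ge\bar\lambda_\circ$ and $q$ as in Theorem 1. Let $\hat U\hat\Sigma\hat V^T$ be the rank-$r$ truncated SVD of the resulting matrix. Define
$$\hat\Psi(x)=\hat\Sigma\hat U^T\Upsilon(x)\in\mathbb R^r,\qquad\hat p(y|x)=\hat\Psi(x)^T\hat V^T\tilde\Upsilon(y).$$
The diffusion distance $dist(x,z)=\|p(\cdot|x)-p(\cdot|z)\|_{L^2}$ is estimated by $\widehat{dist}(x,z)=\|\hat\Psi(x)-\hat\Psi(z)\|$.

**Theorem 4 (Transition density and distortion).** *Let Assumptions 1 and 2 hold, and put $\varepsilon_n=C\sqrt{(r\lambda+q\bar v_\circ)/n}$. With probability at least $1-\delta$,*
$$\|p-\hat p\|_{L^2(\pi)\times L^2}\le\varepsilon_n,\qquad\|dist-\widehat{dist}\|_{L^2(\pi\otimes\pi)}\le2\varepsilon_n,\qquad\sup_{x,z}|dist-\widehat{dist}|\le2\varepsilon_n\sup_x\|\Upsilon(x)\|.$$

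The first bound improves Theorem 3 of [SDGW19] in the same way that (3) improves (1). The uniform bound has a factor $\sqrt r$ where their Theorem 2 has the condition number of $p$, so neither of those two bounds always dominates the other.

## 4 Clustering States into Metastable Sets

Let $(\Omega_k^*,q_k^*)_{k\le L}$ minimize $\sum_k\int_{\Omega_k}\pi(x)\|p(\cdot|x)-q_k\|_{L^2}^2dx$ over partitions of $\Omega$ and centers $q_k$. Let $\Delta_2^2$ be the minimum value, and put $\Delta_1^2=\min_{k\ne l}\pi(\Omega_k^*)\|q_k^*-q_l^*\|_{L^2}^2$. Let $(\hat\Omega_k)_{k\le L}$ be an optimal $\pi$-weighted $k$-means partition for $\hat\Psi$.

**Theorem 5 (Misclassification).** *On the event of Theorem 4, if $4(\Delta_2+\varepsilon_n)<\Delta_1$, then*
$$\min_\sigma\sum_{k=1}^L\frac{\pi(\Omega_k^*\setminus\hat\Omega_{\sigma(k)})}{\pi(\Omega_k^*)}\le\frac{16(\Delta_2+\varepsilon_n)^2}{\Delta_1^2},$$
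*where $\sigma$ ranges over permutations.*

The sample size in Theorem 4 of [SDGW19] is proportional to the squared condition number of $p$. That factor is absent here.

**Summary and Future Work.** The minimax error for the KME of a low-rank chain has two parts. One is the cost of locating $r$ directions in feature space, and it does not depend on mixing. The other is the cost of an $r$-dimensional fluctuation in where the chain spends its time. We have not optimized constants or run experiments. It remains open whether (3) can be attained in polynomial time, and whether it can be attained without upper bounds on $\bar\lambda$ and $t_{mix}$.

# Appendices

## A Proofs for Section 2

Except in Section A.3, we write $t=t_{mix}$. We fix
$$\Lambda=e^8,\qquad\ell=\Lambda m,\qquad c_1=120\sqrt{2\Lambda}+2\Lambda,\qquad c_0=2c_1+2\Lambda+1.$$
Let $S=\sqrt{m/\lambda}\,\mathcal D(P)$ and $\beta=\sup_z\|A(z)\|\le1$.

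### A.1 Technical Lemmas

By choosing a basis among the functions $p(\cdot|x)$, we may take the $v_k$ in Assumption 1 to be probability densities. Hence, for bounded vector-valued $f$, the vectors $\mathbb E[f(X_2)|X_1=x]$ lie in one subspace of dimension at most $r$.

**Lemma 1 (Moments).**

1. *$\operatorname{rank}P\le r$.*
2. *$m\nu(A^2)\preceq I$ and $\|m\nu(A)-S\|\le1$.*
3. *For scalar $f\in L^2(\nu)$, $\|\nu(fA)\|_F^2\le\frac{2\bar v}{m\lambda}\nu(f^2)$ and $\|\nu(fA^2)\|_F^2\le\frac{2\beta^2}{m}\nu(f^2)$.*
4. *$m^2\iint\langle A(z),A(z')\rangle^2\,\nu(dz)\nu(dz')\le4r$.*

*Proof.* For parts 1 and 4 we may assume the features are bounded. Indeed, setting each feature map to zero where its norm exceeds a threshold does not increase $\bar\lambda$, and the threshold can then be sent to infinity. Part 1 follows from the remark above with $f=\tilde\Phi$.

For part 4, consider the linear map on matrices
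$$\mathcal S(W)=\mathbb E\big[(\Phi^TW\Phi)\,\tilde\Phi\tilde\Phi^T\big],\qquad\Phi=\Phi(X_1),\quad\tilde\Phi=\tilde\Phi(X_2).$$
It has rank at most $r$, by the remark with $f=\tilde\Phi\tilde\Phi^T$. By Cauchy–Schwarz,
$$\langle W',\mathcal S(W)\rangle\le\mathbb E\big[\|W\Phi\|\|\tilde\Phi\|\cdot\|\Phi\|\|W'\tilde\Phi\|\big]\le\bar\lambda\|W\|_F\|W'\|_F.$$
So $\iint\langle M(z),M(z')\rangle^2d\nu\,d\nu=\|\mathcal S\|_{HS}^2\le r\bar\lambda^2$. Part 4 follows from (2) and $\langle\mathcal D(M),\mathcal D(M')\rangle=2\langle M,M'\rangle$.

The first claim of part 2 holds because $\mathcal D(M)^2=\mathrm{diag}(MM^T,M^TM)$. For unit vectors $a,b$ we have $|a^TMb|\,\|M\|=\|M^Ta\|\|Mb\|$, and this has mean at most $\bar\lambda$. Therefore
$$\big\|\nu\big(M\mathbf 1\{\|M\|>\sqrt{m\lambda}\}\big)\big\|\le\bar\lambda/\sqrt{m\lambda},$$
which gives the second claim.

For part 3, let $W$ be symmetric with $\|W\|_F=1$. Then $\nu(\langle W,A\rangle^2)\le2\bar v/(m\lambda)$. Also $\nu(\langle W,A^2\rangle^2)\le\nu(\|WA\|_F^2\|A\|_F^2)\le2\beta^2/m$. Now apply Cauchy–Schwarz. ∎

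Let $\Pi$ be the orthogonal projector onto the range of $S_+$, which has dimension at most $r$. Put $\Pi^\perp=I-\Pi$ and
$$\mathcal W=\{W=W^T:\ \|W\|_F\le1,\ \Pi^\perp W\Pi^\perp\succeq0\},\qquad\psi(Y)=\max_{W\in\mathcal W}\langle W,Y\rangle.$$
Every direction feasible at $S_+$ lies in $\mathcal W$. The function $\psi$ is sublinear, and $0\le\psi(Y)\le\|Y\|_F$.

**Lemma 2 (Deterministic facts).**

1. *$\mathcal L$ attains its minimum, and $\|P-\tilde P\|_F\le4\sqrt{\lambda/m}\,\mathcal L(S_+)$. If $q=0$, then $\hat R=(\sum_jB(Z_j)-c_0I)_+$.*
2. *$\psi(Y)\le\sqrt2\|\Pi Y\|_F+\|Y_+\|_F$. In particular, $\psi(-S_-)=0$, and $\psi(Y-aI)\le3a\sqrt r$ whenever $\|Y\|\le a$.*

*Proof.* For distinct $R,R'\succeq0$, the matrix $W=(R'-R)/\|R'-R\|_F$ is feasible at $R$, and $-W$ is feasible at $R'$. Adding the two objectives and using that $\mathrm{Trim}_q$ is odd gives
$$\|R-R'\|_F\le\mathcal L(R)+\mathcal L(R').\tag{4}$$
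So $\mathcal L$ is coercive. By homogeneity, $\mathcal L(R)$ is the supremum over $R'\succeq0$ of the positive part of the objective at this $W$, read as $0$ when $R'=R$. Thus $\mathcal L$ is lower semicontinuous and has a minimizer.

By (4), $\|\hat R-S_+\|_F\le2\mathcal L(S_+)$. Since $|S|$ is block diagonal, $(S_+)_{12}=\frac12\sqrt{m/\lambda}\,P$, and the error bound follows.

Let $q=0$ and $Y=\sum_jB(Z_j)-c_0I$. Every $W$ feasible at $Y_+$ has $\langle W,Y_-\rangle\ge0$. So $\mathcal L(Y_+)=0$, and (4) shows that $Y_+$ is the only minimizer.

For part 2, write $\langle W,Y\rangle=\langle W,Y-\Pi^\perp Y\Pi^\perp\rangle+\langle\Pi^\perp W\Pi^\perp,Y\rangle$. For $W\in\mathcal W$, the two terms are at most $\sqrt2\|\Pi Y\|_F$ and $\|Y_+\|_F$. ∎

The next lemma is the step that removes the dimension.

**Lemma 3 (Outliers).** *Let $(z_i)$ be a Poisson process with finite intensity $\mu$, and let $\epsilon_i$ be independent uniform signs. Let $z\mapsto A(z)$ be any measurable map whose values have the form $\mathcal D(M)$ with $\operatorname{rank}M\le1$. Suppose that $\|A(z)\|\le\sigma$ and $\mu(A^2)\preceq\sigma^2I$. Put $A_i=A(z_i)$ and*
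$$\gamma=\tfrac14\iint\langle A(z),A(z')\rangle^2\,\mu(dz)\mu(dz').$$
*For $s\ge120\sigma$, let $\mathcal N_s$ be the number of eigenvalues of $\sum_i\epsilon_iA_i-\frac2s\sum_iA_i^2$ in $[s,\infty)$. Then $\mathbb E\mathcal N_s\le C\gamma/s^4$.*

*Proof.* By scaling, assume $\sigma=1$. Write $A_i=\alpha_i\mathcal D(a_ib_i^T)$ with unit vectors $a_i,b_i$ and $\alpha_i\in[0,1]$. Let $K^{(1)}$ and $K^{(2)}$ be the Gram matrices of $(a_i)$ and $(b_i)$ *with their diagonals set to zero*. With $D=\mathrm{diag}(\epsilon_i\alpha_i)$, define
$$F(w)=\det\big(I-w^2DK^{(1)}DK^{(2)}\big).$$

*Step 1: outliers give zeros of $F$.* Let $V=\mathrm{diag}([a_1\,a_2\cdots],[b_1\,b_2\cdots])$ and $J=\mathcal D(D)$. Then $V^TV=I+\mathrm{diag}(K^{(1)},K^{(2)})$. For $|w|<1$, Sylvester's determinant identity gives a formula of Ihara–Bass type:
$$F(w)=\det(I+wJ-wJV^TV)=\det(I+wJ)\det E(w),$$
where
$$E(w)=I-wV(I+wJ)^{-1}JV^T=I-\sum_iw\epsilon_iA_i(I+w\epsilon_iA_i)^{-1}.$$
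Since $x/(1+x)\ge x-2x^2$ for $|x|\le1/2$,
$$E(1/s)\preceq I-\tfrac1s\Big(\sum_i\epsilon_iA_i-\tfrac2s\sum_iA_i^2\Big).$$
So $E(1/s)$ has at least $\mathcal N_s$ nonpositive eigenvalues, while $E(0)=I$. The ordered eigenvalues are continuous in real $w$, and $\det E$ vanishes at a point to order at least the nullity of $E$ there. Hence $F$ has at least $\mathcal N_s$ zeros in $(0,1/s]$, counted with multiplicity. As $F(0)=1$, Jensen's formula and Jensen's inequality give
$$4^{\mathbb E\mathcal N_s}\le\sup_{|w|=2/s}\mathbb E|F(w)|^2.\tag{5}$$

*Step 2: averaging over signs.* Fix $|w|=2/s$. By Cauchy–Binet,
$$F(w)=\sum_{|I_1|=|I_2|}(-w^2)^{|I_1|}\prod_{i\in I_1}\epsilon_i\alpha_i\prod_{i\in I_2}\epsilon_i\alpha_i\;\det K^{(1)}_{I_1,I_2}\det K^{(2)}_{I_2,I_1}.$$
A term of $|F(w)|^2$ is indexed by four sets $I_1,\dots,I_4$. It survives the average over signs only if each index in their union $U$ lies in exactly two or four of them. There are at most $7^{|U|}$ such terms for a given $U$.

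For $i\in U$ and $c\in\{1,2\}$, put $R_i^{(c)}=\sum_{j\in U}(K^{(c)}_{ij})^2$. We claim that
$$|\det K^{(c)}_{I_1,I_2}|\le e^{|U|}\prod_{i\in I_1}\min\{1,R_i^{(c)}\}^{1/2}.\tag{6}$$
By the Hadamard–Fischer inequality, the left side is at most the product of the norms of the rows with $R_i^{(c)}<1$, times the product of the singular values of the block of remaining rows. That block is a submatrix of $K^{(c)}_{U,U}$, which is a Gram matrix of unit vectors minus the identity. So its singular values sum to at most $2|U|$. Since $x\le e^{x/2}$, their product is at most $e^{|U|}$. This proves (6).

By symmetry, (6) also holds with the product taken over $I_2$. Apply the geometric mean of these two bounds to each of the four determinants in a surviving term. Every index of $U$ occurs at least twice, $|w|\alpha_i\le1$, and $7e^4\le400$. Therefore
$$\mathbb E_\epsilon|F(w)|^2\le\sum_U(400|w|^2)^{|U|}\prod_{i\in U}\alpha_i^2\sqrt{R_i^{(1)}R_i^{(2)}}.\tag{7}$$

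*Step 3: removing the square root.* A *colored map* $h$ on $U$ assigns to each $i$ one arc $i\to h(i)\in U\setminus\{i\}$ and a color $c(i)\in\{1,2\}$. Its weight is
$$\mathrm{wt}(h)=\prod_{i\in U}\alpha_i^2\big(K^{(c(i))}_{i,h(i)}\big)^2.$$
Call $h$ *good* if each of its cycles uses both colors. Expanding the product gives
$$\prod_{i\in U}\alpha_i^4R_i^{(1)}R_i^{(2)}=\sum_{f_1,f_2}\mathrm{wt}(f_1)\,\mathrm{wt}(f_2),$$
where $f_c$ ranges over the maps whose arcs all have color $c$.

Given $(f_1,f_2)$, choose a pair of distinct vertices on each cycle of $f_1$ and on each cycle of $f_2$. These pairs form two matchings, whose union is bipartite. So some $U'\subset U$ contains exactly one vertex of each pair. Exchange the arcs of $f_1$ and $f_2$ at the vertices of $U'$, with each arc keeping its color. This produces two colored maps $h,h'$ with the same product of weights.

Both maps are good. Indeed, a monochromatic cycle would be a cycle of $f_1$ or $f_2$ lying entirely inside or entirely outside $U'$. The colors recover $(f_1,f_2)$ from $(h,h')$, so the construction is injective. Hence
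$$\prod_{i\in U}\alpha_i^2\sqrt{R_i^{(1)}R_i^{(2)}}\le\sum_{h\text{ good}}\mathrm{wt}(h).\tag{8}$$

*Step 4: averaging over points.* By (7), (8) and the formula for the factorial moments of a Poisson process,
$$\mathbb E|F(w)|^2\le\sum_{k\ge0}\frac{(400|w|^2)^k}{k!}\sum_{h\text{ good on }[k]}\int\prod_{i=1}^kT_{c(i)}(z_i,z_{h(i)})\,d\bar\mu^{\otimes k}.$$
Here $d\bar\mu=\alpha^2d\mu$, $T_1(z,z')=\langle a(z),a(z')\rangle^2$ and $T_2(z,z')=\langle b(z),b(z')\rangle^2$.

The hypothesis $\mu(A^2)\preceq I$ gives $\int T_c(z,z')\bar\mu(dz)\le1$ for every $z'$. So we can integrate out the vertices outside the cycles, leaves first, each at a cost of at most $1$.

The same bound and Schur's test show that the positive semidefinite kernels $T_1,T_2$ define contractions on $L^2(\bar\mu)$. Moreover, $\|T_1^{1/2}T_2^{1/2}\|_{HS}^2=\operatorname{tr}(T_1T_2)=\gamma$. A cycle with colors $d_1,\dots,d_l$ contributes
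$$\operatorname{tr}(T_{d_1}\cdots T_{d_l})=\operatorname{tr}\prod_{j=1}^l\big(T_{d_j}^{1/2}T_{d_{j+1}}^{1/2}\big)\le\gamma,\qquad d_{l+1}=d_1.$$
The inequality holds because the color changes at least twice around the cycle. Two factors therefore have Hilbert–Schmidt norm $\sqrt\gamma$, and the others are contractions.

Put $x=800|w|^2\le1/4$. An uncolored map has at most $2^k$ good colorings. A map without fixed points is a set of cycles, each of length at least two, of rooted trees. Let $\mathcal T(x)=\sum_{k\ge1}k^{k-1}x^k/k!$ be the generating function of rooted trees. It is the least solution of $\mathcal T=xe^{\mathcal T}$, so $\mathcal T(x)\le2x\le1/2$. The exponential formula [FS09, Section II.5] now gives
$$\mathbb E|F(w)|^2\le\sum_k\frac{x^k}{k!}\sum_{\substack{h:[k]\to[k]\\ h(i)\ne i\ \forall i}}\gamma^{\#\text{cycles}(h)}=\exp\Big(\gamma\sum_{l\ge2}\frac{\mathcal T(x)^l}{l}\Big)\le e^{4x^2\gamma}.$$
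Together with (5), this proves the lemma. ∎

From now on $A$ and $B$ are given by (2). Let $\eta$ be a Poisson process with intensity $\ell\nu$, and put $\tilde\eta(f)=\eta(f)-\ell\nu(f)$.

**Lemma 4 (Poisson sums).** *$\mathbb E\|(\tilde\eta(B)-c_1I)_+\|_F^2\le Cr$ and $\mathbb E\,\psi(\tilde\eta(B)-c_1I)^2\le Cr$.*

*Proof.* Let $\eta'$ be an independent copy of $\eta$, and set $Y=\eta(A)-\eta'(A)-\eta(A^2)-\eta'(A^2)$. Then
$$\tilde\eta(B)=\mathbb E[Y|\eta]+2\ell\nu(A^2)\preceq\mathbb E[Y|\eta]+2\Lambda I.$$
The matrix $Y$ has the law of $\sum_i\epsilon_iA_i-\sum_iA_i^2$ for a Poisson process of intensity $2\ell\nu$. By Lemma 1, Lemma 3 applies with $\sigma^2=2\Lambda$ and $\gamma\le4\Lambda^2r$. So for $s\ge s_0=120\sqrt{2\Lambda}$, the expected number of eigenvalues of $Y$ in $[s,\infty)$ is at most $Cr/s^4$.

The map $Y\mapsto\|Y_+\|_F^2$ is convex and monotone, and $c_1=s_0+2\Lambda$. Hence
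$$\mathbb E\|(\tilde\eta(B)-c_1I)_+\|_F^2\le\mathbb E\|(Y-s_0I)_+\|_F^2\le\int_{s_0}^\infty2(s-s_0)\frac{Cr}{s^4}\,ds\le Cr.$$
Finally, $B^2\preceq4A^2$ gives $\mathbb E\|\Pi\tilde\eta(B)\|_F^2=\ell\operatorname{tr}(\Pi\,\nu(B^2))\le4\Lambda r$. The second claim now follows from Lemma 2. ∎

We next compare an arbitrary adapted sequence with $\eta$. Let $Z_1^\circ,\dots,Z_m^\circ$ be adapted to a filtration $(\mathcal F_j)$, with values in $\Omega^2\cup\{\dagger\}$, where $\dagger$ means "no point". Suppose that, given $\mathcal F_{j-1}$, the law of $Z_j^\circ$ on $\Omega^2$ has density $k_j$ with respect to $\nu$. Let $\xi_j$ be independent standard exponential variables, independent of $\mathcal F_m$. Put
$$G'_j=\sum_{i\le j}\xi_ik_i,\qquad G'=G'_m,\qquad g=\min\{G',\ell\}.$$
A point $Z_j^\circ\ne\dagger$ is *kept* if $G'_j(Z_j^\circ)\le\ell$, and *dropped* otherwise. Let $\zeta$ and $\zeta^{out}$ be the counting measures of the kept and dropped points. Define
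$$\tilde\zeta(f)=\zeta(f)-\nu(gf),\qquad\tilde\zeta^{out}(f)=\zeta^{out}(f)-\nu\big((G'-\ell)_+f\big).$$

**Lemma 5 (Poisson completion).** *Let $f$ be bounded, with scalar or matrix values.*

1. *$\mathbb E\,\Theta(\tilde\zeta(f))\le\mathbb E\,\Theta(\tilde\eta(f))$ for every convex $\Theta\ge0$.*
2. *$\mathbb E\,\tilde\zeta^{out}(f)=0$ and $\mathbb E\|\tilde\zeta^{out}(f)\|_F^2=\mathbb E\,\nu\big((G'-\ell)_+\|f\|_F^2\big)$.*

*Proof.* By the past at step $j$ we mean $\mathcal F_{j-1}$ together with $\xi_1,\dots,\xi_{j-1}$. For measurable $\phi:\Omega^2\to[0,1]$, let
$$L_j=\exp\big(\nu(\phi\min\{G'_j,\ell\})\big)\prod_{i\le j,\ Z_i^\circ\text{ kept}}(1-\phi(Z_i^\circ)).$$
Given the past, put $a(s)=\nu(\phi k_j\mathbf 1\{G'_{j-1}+sk_j\le\ell\})$. At step $j$ the exponent increases by $\int_0^{\xi_j}a$. Since $\int_0^\infty a\le\ell$,
$$\mathbb E[L_j|\text{past}]=L_{j-1}\int_0^\infty(1-a(s))\,e^{-\int_0^s(1-a)}\,ds=L_{j-1}.$$
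So $\mathbb EL_m=1$.

Conditionally on all these variables, add to $\zeta$ a Poisson process of intensity $(\ell-g)\nu$. The expectation of $\prod(1-\phi)$ over the combined process is $e^{-\ell\nu(\phi)}\mathbb EL_m=e^{-\ell\nu(\phi)}$. The combined process therefore has the law of $\eta$. In this coupling $\tilde\zeta(f)$ is a conditional expectation of $\tilde\eta(f)$, so part 1 follows from Jensen's inequality.

For part 2, put $b(s)=\nu(fk_j\mathbf 1\{G'_{j-1}+sk_j>\ell\})$ and $\bar b(s)=\int_0^sb$. Then $\tilde\zeta^{out}(f)$ is the sum over $j$ of the increments $f_j-\bar b(\xi_j)$, where $f_j=f(Z_j^\circ)$ if $Z_j^\circ$ is dropped and $f_j=0$ otherwise. Given the past and $\xi_j$, the mean of $f_j$ is $b(\xi_j)$. Given the past, integration by parts against the exponential law gives
$$\mathbb E\,\bar b(\xi_j)=\mathbb E\,b(\xi_j),\qquad\mathbb E\|\bar b(\xi_j)\|_F^2=2\,\mathbb E\langle\bar b(\xi_j),b(\xi_j)\rangle.$$
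So the increments are martingale differences with second moments $\mathbb E\|f_j\|_F^2$. To evaluate their sum, apply the mean-zero statement to the scalar function $\|f\|_F^2$. ∎

Extend the stationary chain to time $0$. Given $X_0,\dots,X_{2j-2}$, the pair $Z_j$ almost surely has density $h_j(x,y)=p(x|X_{2j-2})/\pi(x)$ with respect to $\nu$. Put
$$H=\sum_{j\le m}h_j,\qquad G=\sum_{j\le m}\xi_jh_j.$$
The next lemma is the only place where mixing enters the upper bounds.

**Lemma 6 (Occupation densities).**

1. *$\mathbb E\,\nu((G-m)^2)\le Cmtr$.*
2. *If $\mathcal B$ is an event determined by the chain and $\mathbb P(\mathcal B)\ge\delta$, then*
$$\mathbb E\big[\nu\big((\sqrt G-\sqrt m)^2\big)\,\big|\,\mathcal B\big]\le Ct(r+\log(1/\delta)).$$

*Proof.* Let $Tf(x)=\int f(y)p(y|x)dy$. The total variation distance to $\pi$ after $k$ steps is at most $2^{-\lfloor k/t\rfloor}$. So $T^k-\pi$ has norm at most $2\cdot2^{-\lfloor k/t\rfloor}$ on $L^\infty(\pi)$, and at most $2$ on $L^1(\pi)$. By interpolation,
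$$\|T^k-\pi\|_{L^2(\pi)\to L^2(\pi)}\le2\cdot2^{-\lfloor k/t\rfloor/2}.\tag{9}$$

*Part 1.* The operator $T$ is a contraction of rank at most $r$, so $\mathbb E\nu(h_j^2)=\|T\|_{HS}^2\le r$. Also $\mathbb Eh_j=1$. Applying (9) to each coordinate in an orthonormal basis and summing covariances gives $\mathbb E\nu((H-m)^2)\le Cmtr$. Independence of the $\xi_j$ gives $\mathbb E\nu((G-H)^2)\le mr$.

*Part 2.* We first derive a standard scalar Bernstein bound. Let $|\phi|\le1/3$, $\pi(\phi)=0$ and $\sigma^2=\pi(\phi^2)$. Write a unit vector of $L^2(\pi)$ as $f=a+f_0$, with $a$ constant, $\pi(f_0)=0$ and $\|f_0\|=b$. Then
$$|\pi(e^\phi f)|\le|a|+\sigma^2+2\sigma b,\qquad\mathrm{Var}_\pi(e^\phi f)^{1/2}\le2\sigma+e^{1/3}b.$$
By (9),
$$\|T^{4t}(e^\phi f)\|^2\le\pi(e^\phi f)^2+\tfrac14\mathrm{Var}_\pi(e^\phi f)\le1-\tfrac12b^2+C\sigma b+C\sigma^2\le1+C\sigma^2.$$
So a sum of $l$ values of $\phi$ at times $4t$ apart has exponential moment at most $e^{Cl\sigma^2}$. Hölder's inequality over the residue classes of $j$ modulo $2t$ gives
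$$\mathbb E\exp\Big(\frac1{2t}\sum_{j\le m}\phi(X_{2j-2})\Big)\le e^{Cm\sigma^2/t}.\tag{10}$$

Next let $\chi=\nu\big((H-m)^2/(H+m)\big)$, which is at least $\nu((\sqrt H-\sqrt m)^2)$. Fix $y>0$ and put
$$\mathcal G=\{Tf-\pi(f):\ |f|\le1,\ m\pi(f^2)\le y\}.$$
The function $H$ depends only on the first coordinate. If $\chi\ge y$, then $f=\sqrt{y/\chi}\,(H-m)/(H+m)$ satisfies both constraints, and
$$\sum_j\big(Tf(X_{2j-2})-\pi(f)\big)=\pi\big(f(H-m)\big)=\sqrt{y\chi}\ge y.$$

The set $\mathcal G$ is bounded, symmetric and convex, and it spans a space of dimension at most $r$. So it contains a $1/2$-net, for the norm it defines, with at most $5^r$ elements. The supremum of a linear functional over $\mathcal G$ is at most twice its maximum over this net. Each $\phi\in\mathcal G$ satisfies $|\phi|\le2$ and $m\pi(\phi^2)\le y$. Applying (10) to a small constant multiple of each net element gives
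$$\mathbb P(\chi\ge y)\le5^re^{-cy/t}.$$
Integrating $\min\{1,5^re^{-cy/t}/\delta\}$ over $y$ yields $\mathbb E[\chi|\mathcal B]\le Ct(r+\log(1/\delta))$.

It remains to compare $G$ with $H$. With the convention $0/0=0$,
$$\mathbb E_\xi\,\nu\big((\sqrt G-\sqrt H)^2\big)\le\mathbb E_\xi\,\nu\big((G-H)^2/H\big)=\sum_j\nu(h_j^2/H).$$
The right side is the trace of the matrix $(\nu(h_ih_j/H))_{i,j}$. This matrix is symmetric and stochastic, with rank at most $r$, so its trace is at most $r$. The triangle inequality in $L^2(\nu)$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Let $\Delta=C_1(\sqrt r+\sqrt{q\bar v/\lambda})$, with $C_1$ to be chosen. Let $\mathcal B$ be the event that some $W\in\mathcal W$ satisfies
$$\mathrm{Trim}_q\big(\langle W,B(Z_j)\rangle\big)_j-\langle W,S_++c_0I\rangle>\Delta.\tag{11}$$
By Lemma 2, it suffices to prove $\mathbb P(\mathcal B)\le\delta$. Suppose not.

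On $\mathcal B$, choose such a $W$ measurably from a countable dense subset of $\mathcal W$, and put $x_j=\langle W,B(Z_j)\rangle$. Let $J_-$ index the negative entries deleted by $\mathrm{Trim}_q$, so that $|J_-|\le q$. Let $\tau$ be the $q$-th largest entry if at least $q$ entries are positive, and $\tau=0$ otherwise. Then $\tau\ge0$ and
$$\sum_{j\notin J_-}\min\{x_j,\tau\}=\mathrm{Trim}_q(x)+q\tau.\tag{12}$$

*Step 1: a change of measure.* Under $\mathbb P$, attach independent fair coins $\theta_j\in\{0,1\}$ to the pairs $Z_j$. Define $\mathbb Q$ as follows. Draw the path from $\mathbb P(\cdot|\mathcal B)$, set $\theta_j=0$ for $j\in J_-$, and toss fair coins for the other indices. Then $d\mathbb Q/d\mathbb P\le2^q/\delta$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le q$, provided $C_0\ge4$.

Let $Z_j^\circ=Z_j$ if $\theta_j=1$, and $Z_j^\circ=\dagger$ otherwise. Let $\mathcal F_j$ be generated by $X_0$ and $(Z_i,\theta_i)_{i\le j}$. Under $\mathbb P$, the conditional density of $Z_j^\circ$ on $\Omega^2$ is $h_j/2$. Let $k_j$ be its conditional density under $\mathbb Q$. We apply the construction of Lemma 5 under $\mathbb Q$, using the same $\xi_j$ in $G$ and $G'$.

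The function $\mathsf d(a,b)=a\log(a/b)-a+b$ is nonnegative, homogeneous and subadditive. The chain rule for relative entropy therefore gives
$$\mathbb E_{\mathbb Q}\,\nu\big(\mathsf d(G',G/2)\big)\le\sum_j\mathbb E_{\mathbb Q}\,\nu\big(\mathsf d(k_j,h_j/2)\big)\le q.\tag{13}$$
If $C_0$ is large enough, Lemma 6 gives
$$\mathbb E_{\mathbb Q}\,\nu\big((\sqrt G-\sqrt m)^2\big)\le\frac{q}{8\Lambda}.\tag{14}$$

*Step 2: few points are dropped.* Young's inequality $8a\le\mathsf d(a,b)+(e^8-1)b$ gives $(a-\Lambda b)_+\le\mathsf d(a,b)/8$. Also $(G-2m)_+\le2(\sqrt G-\sqrt m)^2$. Thus
$$(G'-\ell)_+\le(G'-\Lambda G/2)_++\tfrac\Lambda2(G-2m)_+\le\tfrac18\mathsf d(G',G/2)+\Lambda(\sqrt G-\sqrt m)^2.$$
Let $n_{out}$ be the number of dropped points. By part 2 of Lemma 5, (13) and (14),
$$\mathbb E_{\mathbb Q}\,n_{out}\le q/4.\tag{15}$$

*Step 3: an upper bound for the kept points.* Put $\Gamma=\psi(2\zeta(B)-S_+-c_0I)\ge0$. We have the identity
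$$2\zeta(B)-S_+-c_0I=2\big[\tilde\zeta(B)-c_1I\big]+\nu\big((2g-m)A\big)+\big[m\nu(A)-S-2\nu(gA^2)-(2\Lambda+1)I\big]-S_-.$$
We bound $\psi$ on each of the four terms.

The first contributes at most $C\sqrt r$ in expectation, by Lemma 4 and part 1 of Lemma 5.

For the second, $g=\min\{G',\ell\}$ and $2\ell\ge m$ imply $|2g-m|\le C\sqrt m\,|\sqrt{2G'}-\sqrt m|$. Since $(\sqrt a-\sqrt b)^2\le\mathsf d(a,b)$, the bounds (13) and (14) give $\mathbb E_{\mathbb Q}\nu((2g-m)^2)\le Cmq$. By part 3 of Lemma 1, this term contributes at most $C\sqrt{q\bar v/\lambda}$ in expectation.

For the third, $0\le g\le\Lambda m$ and Lemma 1 give $\|m\nu(A)-S-2\nu(gA^2)\|\le2\Lambda+1$. By Lemma 2, the third term contributes at most $C\sqrt r$ and the fourth contributes nothing.

Altogether, for a universal constant $C_2$ that does not depend on $C_1$,
$$\mathbb E_{\mathbb Q}\Gamma\le C_2\big(\sqrt r+\sqrt{q\bar v/\lambda}\big).\tag{16}$$

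*Step 4: a lower bound for the kept points.* Every point with $\theta_j=1$ is either kept or dropped, so
$$\langle W,2\zeta(B)\rangle\ge2\sum_j\theta_j\min\{x_j,\tau\}-2\tau\,n_{out}.$$
Take the conditional expectation given the path. By (11) and (12),
$$\mathbb E_{\mathbb Q}[\Gamma\mid\text{path}]\ge\Delta+\tau\big(q-2\,\mathbb E_{\mathbb Q}[n_{out}\mid\text{path}]\big).$$
By (15) and Markov's inequality, the last term is nonnegative with $\mathbb Q$-probability at least $1/2$. Since $\Gamma\ge0$, it follows that $\mathbb E_{\mathbb Q}\Gamma\ge\Delta/2$. This contradicts (16) when $C_1>2C_2$. ∎

### A.3 Proof of Theorem 2

Put $k=\lfloor r/2\rfloor$ and $u=\log(1/\delta)$. We use two families of chains, with parameters $(d,a,\epsilon)$ specified below. In both, the states are $(i,j,s)\in[k]\times[d]\times\{\pm1\}$. The features, padded with zeros to a common length, are
$$\Phi(i,j,s)=e_i,\qquad\tilde\Phi(i,j,s)=\sqrt{ka}\;s\,e_{(i,j)}.$$
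For $\omega\in\{\pm1\}^{k\times d}$ and $0<\alpha\le1/2$, let $\pi_\omega(i,j,s)=(1+\alpha s\omega_{ij})/(2kd)$. At each step the chain restarts from $\pi_\omega$ with probability $\epsilon$. Otherwise it moves as follows.

- **Family I** has $d=\lceil\lambda/v\rceil$, $a=\lambda$ and $\epsilon=1/2$. The chain keeps $i$ and redraws $(j,s)$ from $\pi_\omega(\cdot|i)$.
- **Family II** has $d=1$, $a=v$ and $\epsilon=2/t$. The chain keeps its whole state.

In both families $\pi_\omega$ is invariant and the rank is at most $2k\le r$. Since $(1-\epsilon)^t\le1/4$, we have $t_{mix}\le t$. The second-moment matrices defining $\bar\lambda$ and $\bar v$ are diagonal. They give $\bar\lambda=a\le\lambda$ and $\bar v\le a/d$, where $v/2\le a/d\le v$.

The entry of $P_\omega$ in position $(i,(i,j))$ equals $\sqrt{ka}\,\alpha\,\omega_{ij}(1-\epsilon+\epsilon/k)/(kd)$. Writing $\mathrm{Ham}$ for Hamming distance, we get
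$$\|P_\omega-P_{\omega'}\|_F^2\ge\frac{v\alpha^2}{2}\cdot\frac{\mathrm{Ham}(\omega,\omega')}{kd}.\tag{17}$$

The restart indicators and the indices $(i,j)$ have a joint law that does not depend on $\omega$. Given them, each freshly drawn sign contributes at most $C\alpha^2$ to the relative entropy. So any two path laws in one family have relative entropy at most $C\alpha^2n'$, where $n'=n$ in Family I and $n'=1+n\epsilon$ in Family II. Choose $\alpha^2=c'\min\{1,(kd+u)/n'\}$ with $c'$ a small constant. The relative entropies are then at most $Cc'(kd+u)$.

We now apply the standard testing bounds [Tsy09, Chapter 2].

- If $kd\le64u$, compare $\omega$ with $-\omega$. Their relative entropy $\mathrm{KL}$ is less than $u/2$. Any test errs under one of them with probability at least $e^{-\mathrm{KL}}/4>\sqrt\delta/4\ge\delta$.
- If $kd>64u$, the Varshamov–Gilbert bound gives at least $2^{kd/8}$ sign patterns at pairwise distance at least $kd/8$. By Fano's inequality, any test errs under one of them with probability at least $1/2$.

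In either case, (17) shows that any estimator has squared error at least $cv\alpha^2$ with probability greater than $\delta$, for some $\omega$. In Family I this is at least $c\min\{v,r\lambda/n\}$. In Family II it is at least $c\min\{v,tv(r+u)/n\}$. Choose the family that gives the larger bound. ∎

### A.4 Proof of Theorem 3

Apply Lemma 5 under $\mathbb P$ with $Z_j^\circ=Z_j$, so that $G'=G$. For $f\in\{A,B\}$,
$$\sum_jf(Z_j)-m\nu(f)=\tilde\zeta(f)+\mathrm{Rem}(f),\qquad\mathrm{Rem}(f)=\tilde\zeta^{out}(f)+\nu\big((G-m)f\big).$$
We have $\|f\|_F^2\le4\beta^2$ and $(G-\ell)_+\le(G-m)^2/(4m)$. So Lemmas 1, 5 and 6 give
$$\mathbb E\|\mathrm{Rem}(f)\|_F^2\le Ctr\,(\bar v/\lambda+\beta^2),\qquad\text{where }\lambda\beta^2\le\min\{\lambda,K_{\max}^2/m\}.\tag{18}$$

*(a)* For $q=0$ we have $\mathcal L(S_+)\le\psi(\sum_jB(Z_j)-S_+-c_0I)$. Since $\|m\nu(B)-S\|\le2\le c_0-c_1$, Lemma 2 gives
$$\mathcal L(S_+)\le\psi(\tilde\zeta(B)-c_1I)+\|\mathrm{Rem}(B)\|_F+C\sqrt r.$$
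By Lemmas 4 and 5, the first term has second moment at most $Cr$. Now use (18) and part 1 of Lemma 2.

*(b)* Define the monotone sublinear function
$$\varphi(Y)=\max\{\langle W,Y\rangle:\ W\succeq0,\ \|W\|_F\le1,\ \operatorname{rank}W\le2r\}.$$
Then $\varphi(\mathcal D(E))$ is the Euclidean norm of the $2r$ largest singular values of $E$. Optimality of $\hat P_r$ gives $\|\hat P_r-P\|_F^2\le2\langle\hat P-P,\hat P_r-P\rangle$. Hence
$$\|\hat P_r-P\|_F\le2\varphi(\mathcal D(\hat P-P)).$$
The matrix $\hat P$ is a convex combination of its averages over odd and even times. Each has the law of $m^{-1}\sum_{j\le m}M(Z_j)$ for some $m\ge n/4$, so it suffices to treat one such average.

Put $u=\log(4N)$ and $\lambda=\max\{\bar\lambda,uK_{\max}^2/m\}$. Then nothing is truncated in (2), and $u\beta^2\le1$. Since $\tilde\eta(A)\preceq\tilde\eta(B)+\eta(A^2)$,
$$\varphi(\tilde\eta(A))\le\|(\tilde\eta(B)-c_1I)_+\|_F+\sqrt{2r}\,\big(c_1+\|\eta(A^2)\|\big).$$
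We have $e^{uA^2}\preceq I+2uA^2$, so $\|\nu(e^{uA^2})\|\le1+2u/m$. Condition on the number of points of $\eta$, apply the Golden–Thompson inequality once per point, and average over that number. This gives
$$\mathbb E\operatorname{tr}e^{u\eta(A^2)}\le2Ne^{2\Lambda u}\le e^{(2\Lambda+1)u}.$$
Since $u\ge1$, it follows that $\mathbb E\|\eta(A^2)\|^2\le C$. Lemmas 4 and 5 then give $\mathbb E\varphi(\tilde\zeta(A))^2\le Cr$. Adding (18) and multiplying by $\lambda/m$ proves the claim. ∎

## B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 4

Since $P_\circ$ has rank at most $r$, truncation to rank $r$ at most doubles the Frobenius error. By Theorem 1, the matrix $E=\hat U\hat\Sigma\hat V^T-P_\circ$ satisfies $\|E\|_F\le\varepsilon_n$ with probability at least $1-\delta$. By orthonormality,
$$e(x):=\|\hat p(\cdot|x)-p(\cdot|x)\|_{L^2}=\|E^T\Upsilon(x)\|,\qquad\pi(e^2)=\|E\|_F^2.$$
Also $\widehat{dist}(x,z)=\|\hat p(\cdot|x)-\hat p(\cdot|z)\|_{L^2}$. Therefore $|dist(x,z)-\widehat{dist}(x,z)|\le e(x)+e(z)$, and all three bounds follow. ∎

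### B.2 Proof of Theorem 5

We use the $k$-means argument of [LR15, Lemma 5.3], as [SDGW19] do. We apply it directly to $\hat p$, so no singular vectors have to be aligned.

The map $\hat\Psi(x)\mapsto\hat p(\cdot|x)$ extends to a linear isometry, so $(\hat\Omega_k)$ is also an optimal $k$-means partition for $\hat p$. Let $\hat q(x)$ and $q^*(x)$ be the estimated and true centers assigned to $x$. In the norm of $L^2(\pi)\times L^2$, optimality gives $\|\hat q-\hat p\|\le\|q^*-\hat p\|\le\Delta_2+\varepsilon_n$. Hence $\|\hat q-q^*\|\le2(\Delta_2+\varepsilon_n)$.

Put $d_k=\min_{l\ne k}\|q_k^*-q_l^*\|_{L^2}$ and $S_k=\{x\in\Omega_k^*:\|\hat q(x)-q_k^*\|_{L^2}\ge d_k/2\}$. Then
$$\sum_k\frac{\pi(S_k)}{\pi(\Omega_k^*)}\le\frac{\sum_k\pi(S_k)d_k^2}{\Delta_1^2}\le\frac{4\|\hat q-q^*\|^2}{\Delta_1^2}\le\frac{16(\Delta_2+\varepsilon_n)^2}{\Delta_1^2}<1.$$
So each set $\Omega_k^*\setminus S_k$ is nonempty. The $L$ open balls with centers $q_k^*$ and radii $d_k/2$ are disjoint, and each contains an estimated center. There are only $L$ estimated centers, so each ball contains exactly one. This defines a permutation $\sigma$ with $\Omega_k^*\setminus S_k\subset\hat\Omega_{\sigma(k)}$ for every $k$, which proves the theorem. ∎
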